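\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{\Large Fixed-$k$ Tail Regression with Omitted Factors:\\ How Much Can Instruments Recover?}
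\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-$k$ tail regression of \citet{LSTW} estimates the effect of covariates on a Pareto exponent at rate $T^{-1/2}$ from the self-normalized top $k$ observations of $T$ cross sections. We study their question of whether instruments can protect it against omitted factors. We assume that the latent Pareto exponent lies in a known interval $[a,A]$ with $a>1$, that the cross sections are independent given a mixing state process, and that the extreme value approximation is accurate. Consistent estimation is then possible for every fixed $k\ge3$. With the logistic link, however, no estimator based on these statistics is uniformly root-$T$ consistent. The minimax rate is $T^{-\kappa+o(1)}$ for an explicit $\kappa$, which is below $1/2$ exactly when $k=3$ or $a<2$. For $a<2$ and $k\ge4$, it does not depend on $k$ and tends to $\pi^{-1}\arccos(2/a-1)$ as $A\to\infty$. No real-analytic link into $(0,1)$ has a larger exponent. For the logistic link and $a<2$, the loss persists when $k=o(\log T)$ and disappears when $k$ is a large multiple of $\log T$.
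\end{abstract}

\section{Introduction}\label{sec:introduction}

Rich lists such as the Forbes 400 report only the $k$ largest fortunes of each year. \citet{LSTW}, henceforth LSTW, use them to regress the tail index of wealth on macroeconomic variables $X_t$. They specify the tail index as $\xi_t=\Lambda(X_t^\intercal\theta_0)$ with a logistic link $\Lambda$, remove each year's location and scale by self-normalization, and estimate $\theta_0$ at rate $T^{-1/2}$ with $k$ fixed.

This specification has no error term, so every determinant of the tail index must be observed. LSTW put omitted factors first among the limitations of their analysis, and they ask for a tail regression that can use an instrument. This paper constructs such a method and determines how accurate any such method can be.

Consider the model
\begin{equation}\label{eq:model}
\xi_t=\frac1{\alpha_t}=\Lambda(X_t^\intercal\theta_0+U_t),\qquad \E[Z_tU_t]=0,
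\end{equation}
where $U_t$ is latent and $Z_t$ is an observed instrument. We assume that the Pareto exponent $\alpha_t$ lies in a known interval $[a,A]$ with $a>1$. We also impose the mixing, conditional independence and approximation conditions of Section \ref{subsec:theory}. Like LSTW, we consider estimators based on the self-normalized lists. We obtain three results.

First, for the logistic link and any fixed $k\ge3$, the minimax rate for $\theta_0$ is $T^{-\kappa+o(1)}$, where $2\kappa$ is a ratio of two elliptic integrals. The rate $T^{-1/2}$ is never attainable uniformly. For $k\ge4$, the loss is polynomial exactly when $a<2$. In that case
\[
\frac1\pi\arccos\left(\frac2a-1\right)<\kappa<\frac12,
\]
and the left side is the limit of $\kappa$ as $A\to\infty$. This range matters in practice, because LSTW estimate exponents of 1.5--1.8 at current U.S. tax rates. The lower bound holds for exactly Pareto populations, and it holds even when $\E[U_t\mid X_t]=0$.

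Second, we find the optimal exponent for every continuous, strictly monotone link. It is determined by how far $\alpha\mapsto\Lambda^{-1}(1/\alpha)$ continues analytically into a certain half-plane. As a consequence, neither the Gaussian link nor any other real-analytic link into $(0,1)$ has a larger exponent than the logistic link. In this generality, the lower bound is proved along a subsequence of sample sizes.

Third, for the logistic link and $a<2$, the lower bound keeps the same exponent when $4\le k=o(\log T)$. Root-$T$ estimation becomes possible when $k\ge C_0\log T$ for a constant $C_0$.

A simple identity suggests why the value 2 matters. For the logistic link, \eqref{eq:model} is a linear instrumental variable model whose unobserved response is $-\log(\alpha_t-1)$. In a Pareto population, the ratio $P$ of the two largest fortunes is Pareto with the same exponent $\alpha$, and its logarithmic integral satisfies $\E[\operatorname{li}(P)]=-\log(\alpha-1)$. Thus $\operatorname{li}(P)$ can replace the response, but its variance is infinite when $\alpha<2$. We show that no fixed number of additional ratios removes this obstacle, and we find the best exponent that can be reached by trading bias for variance.

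\paragraph{Literature}
The fixed-$k$ framework is due to \citet{MuellerWang}, and tail index regression with threshold exceedances is studied by \citet{WangTsai}. The closest work on endogeneity is \citet[Appendix B]{SasakiTaoWang}. They use exceedance data and an exponential link, for which a log-log transformation produces a linear instrumental variable model. That transformation is not location invariant, and it does not linearize a link into $(0,1)$. We know of no earlier rate result for \eqref{eq:model} with self-normalized lists.

Our target is an average over a latent distribution, like the average effects in panel models studied by \citet{Bonhomme} and \citet{Beyhum}. Our upper bound for growing $k$ is in the spirit of the high-order bias corrections of that literature. \citet{DonohoLiu} and \citet{PolyanskiyWu} show that two-point bounds are generally tight for linear functionals. We take the form of our estimator from \citet{PolyanskiyWu}, who also use complex analysis to locate phase transitions in other mixture problems. These general theorems reduce a rate to an extremal problem, and our contribution is to solve that problem for the fixed-$k$ density. Our argument against root-$T$ consistency follows the adjoint-range idea of \citet{vanderVaart}.

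Exponents given by harmonic measure are familiar in analytic continuation \citep{Trefethen}; see also \citet{BrownGrabovsky} for Laplace transforms. Our approximation step adapts the classical theory in \citet{Walsh}. Finally, we use a statistic of three observations whose logarithm is unbiased for $\xi$ \citep{McRobie,OorschotSegersZhou}. We need its complex moments, which we obtain from Selberg's integral.

\paragraph{Organization}
Section \ref{sec:fixedk} presents the method and the theory. Section \ref{sec:model} applies them to the economic model of LSTW, and Section \ref{sec:summary} concludes. The Appendix contains the proofs.

\section{The fixed-$k$ tail regression with omitted factors}\label{sec:fixedk}

\subsection{Basic setup}

For each $t=1,\dots,T$, let $Y_{(1)t}\ge\dots\ge Y_{(k)t}$ be the largest $k\ge3$ values in a cross section of size $n\ge k$. We observe $X_t\in\R^p$, $Z_t\in\R^p$, and the self-normalized list
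\[
\bY_t^*=\left(\frac{Y_{(i)t}-Y_{(k)t}}{Y_{(1)t}-Y_{(k)t}}\right)_{i=1}^k .
\]
Suppose for a moment that the cross section is an i.i.d.\ Pareto sample with exponent $\alpha$. Then the ratios $Y_{(i)t}/Y_{(k)t}$, $i<k$, are distributed as the order statistics of $k-1$ independent variables with survival function $y^{-\alpha}$ on $[1,\infty)$. Hence $\bY_t^*$ has density
\begin{equation}\label{eq:density}
f_\alpha(v)=\Gamma(k)\,\alpha^{k-1}\int_0^\infty s^{k-2}\prod_{i=1}^{k-1}(1+v_is)^{-1-\alpha}\diff s
\end{equation}
on $\{1=v_1>v_2>\dots>v_k=0\}$, with respect to $\diff v=\diff v_2\cdots\diff v_{k-1}$. This is the density used by LSTW, written in terms of $\alpha=1/\xi$. We write $\E_\alpha$ for expectation under $f_\alpha$.

Fix $1<a<A<\infty$ and let $I=[a,A]$. A \emph{link} is a continuous, strictly monotone function $\Lambda$ on $\R$ whose range contains $[1/A,1/a]$. Put $h(\alpha)=\Lambda^{-1}(1/\alpha)$. For the logistic link, $h(\alpha)=-\log(\alpha-1)$. If $Q=\E[Z_tX_t^\intercal]$ is invertible, then \eqref{eq:model} gives
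\begin{equation}\label{eq:theta}
\theta_0=Q^{-1}\E[Z_th(\alpha_t)].
\end{equation}
The difficulty is that a self-normalized list of fixed length does not estimate $\alpha_t$ consistently.

\subsection{Econometric method}\label{subsec:method}

We replace $h(\alpha_t)$ in \eqref{eq:theta} by a statistic with small bias and moderate variance. For a continuous function $\varphi:I\to\mathbb C$ and $0<\delta\le1$, define
\begin{equation}\label{eq:norm}
\cN_\delta(\varphi)=\inf_g\left\{\sup_{\alpha\in I}|\E_\alpha g-\varphi(\alpha)|+\delta\sup_{\alpha\in I}\left(\E_\alpha|g|^2\right)^{1/2}\right\},
\end{equation}
where $g$ ranges over complex-valued Borel functions of $v$. When $\varphi$ is real, taking real parts shows that real $g$ suffice.

\begin{algorithm}[Instrumental Variable Fixed-$k$ Tail Regression]\label{alg:iv}
\leavevmode
\begin{enumerate}[1.]
\item Set $\varphi=h$ and $\delta=T^{-1/2}$. Choose a real function $g_T$ that comes within $T^{-1/2}$ of the infimum in \eqref{eq:norm}.
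\item Compute
\[
\widehat\theta=\left(\sum_{t=1}^TZ_tX_t^\intercal\right)^{-1}\sum_{t=1}^TZ_t\,g_T(\bY_t^*),
\]
and set $\widehat\theta=0$ if the matrix is singular.
\end{enumerate}
\end{algorithm}

Step 1 is a convex problem that depends only on $(\Lambda,a,A,k,T)$. It requires no model for the distribution of $U_t$.

\subsection{Econometric theory}\label{subsec:theory}

Fix a constant $M$ and a sequence $\varepsilon_T\ge0$ with $T\varepsilon_T^2\to0$. We call $(X_t,Z_t,U_t)$ the state in year $t$.

\begin{condition}\label{cond1}
The states are strictly stationary and strongly mixing, and their mixing coefficients sum to at most $M$. Moreover, $\|X_t\|\le M$, $\|Z_t\|\le M$ and $\|Q^{-1}\|\le M$.
\end{condition}

\begin{condition}\label{cond2}
Model \eqref{eq:model} holds for some $\theta_0\in\R^p$, and $\alpha_t\in I$ almost surely.
\end{condition}

\begin{condition}\label{cond3}
Given all the states, $\bY_1^*,\dots,\bY_T^*$ are independent, and the conditional law of $\bY_t^*$ is within Hellinger distance $\varepsilon_T$ of $f_{\alpha_t}$.
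\end{condition}

Condition \ref{cond1} rules out weak instruments, so they play no part in our slow rates. Condition \ref{cond2} keeps the tail index in a compact subset of $(0,1)$, as LSTW do. Condition \ref{cond3} holds with $\varepsilon_T=0$ for conditionally independent Pareto cross sections of any size $n\ge k$. For approximately Pareto tails, it asks that $n$ be large relative to $T$. See \citet[Ch.~5]{Reiss} and Lemma 1 of LSTW for bounds of this kind.

Let $\cP_T$ be the class of data generating processes that satisfy Conditions \ref{cond1}--\ref{cond3}. We say that $\widehat\theta-\theta_0=O_p(r_T)$ \emph{uniformly} if
\[
\lim_{C\to\infty}\limsup_{T\to\infty}\sup_{P\in\cP_T}P\left(\|\widehat\theta-\theta_0\|>Cr_T\right)=0 .
\]
The lower bounds hold over a smaller class. Fix any coordinate $j$ and any law of $(X_t,Z_t)$ that satisfies the bounds in Condition \ref{cond1}. Let $\cP_T^0\subset\cP_T$ consist of the processes with this law of $(X_t,Z_t)$, i.i.d.\ years, and exactly Pareto cross sections. Define
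\[
\cR_T(\delta)=\inf_{\widetilde\theta_j}\sup_{P\in\cP_T^0}P\left(|\widetilde\theta_j-\theta_{0j}|>\delta\right),
\]
where the infimum is over all measurable functions of $(\bY_t^*,X_t,Z_t)_{t=1}^T$.

The length of the list enters the rate only through
\[
b=\tfrac12\min\{a,\,k-2\}.
\]
Let $q(x)=(a-x)(A-x)(x+a-2b)(x+A-2b)$ and
\begin{equation}\label{eq:kappa}
\kappa=\frac12\cdot\frac{\int_{\max\{1,b\}}^{a}q(x)^{-1/2}\diff x}{\int_{b}^{a}q(x)^{-1/2}\diff x}.
\end{equation}

\begin{theorem}\label{thm:logit}
Let $\Lambda$ be logistic and let $k\ge3$ be fixed. Under Conditions \ref{cond1}--\ref{cond3}:
\begin{enumerate}
\item $\widehat\theta-\theta_0=O_p(T^{-\kappa'})$ uniformly, for every $\kappa'<\kappa$;
\item $\liminf_{T\to\infty}\cR_T(T^{-\kappa'})\ge1/2$ for every $\kappa'>\kappa$;
\item $\liminf_{T\to\infty}\cR_T(CT^{-1/2})\ge1/2$ for every $C>0$.
\end{enumerate}
\end{theorem}

We have $\kappa<1/2$ exactly when $b<1$, that is, when $k=3$ or $a<2$. In this case, write $q=((a-b)^2-u^2)((A-b)^2-u^2)$ with $u=x-b$. The second factor decreases in $u$, and its ratio to $A^2$ tends to one uniformly as $A\to\infty$. Therefore
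\begin{equation}\label{eq:limit}
\kappa>\kappa_\infty\coloneqq\lim_{A\to\infty}\kappa=\frac1\pi\arccos\frac{1-b}{a-b}.
\end{equation}

For $k\ge4$, the polynomial loss is caused neither by the location normalization nor by endogeneity.

\begin{corollary}\label{cor:ratio}
Let $\Lambda$ be logistic, let $a<2$, and let $k\ge4$ be fixed. Theorem \ref{thm:logit}(ii) remains true if estimators may use all the ratios $Y_{(i)t}/Y_{(k)t}$, $i<k$, as the estimator of \citet{Hill} does. If $Z_t=X_t$ contains a constant, it remains true when $\cP_T^0$ is also restricted by $\E[U_t\mid X_t]=0$.
\end{corollary}

We next ask whether a different link would help. Let $\Pi_b=\{z\in\mathbb C:\Re z>b\}$. Let $H_b$ be the bounded continuous function on $\overline{\Pi}_b$ that is harmonic on $\Pi_b\setminus I$, equals $0$ on $I$, and equals $1$ on the line $\Re z=b$. The sets
\[
G_{b,r}=\{z\in\Pi_b:H_b(z)<r\},\qquad 0<r\le1,
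\]
are neighborhoods of $I$ that increase to $G_{b,1}=\Pi_b$. With $\sup\emptyset=0$, define
\[
\kappa(\Lambda)=\tfrac12\sup\{r\in(0,1]: h|_I\text{ extends holomorphically to }G_{b,r}\}.
\]

\begin{theorem}\label{thm:link}
Let $\Lambda$ be any link and let $k\ge3$ be fixed. Under Conditions \ref{cond1}--\ref{cond3}:
\begin{enumerate}
\item $\widehat\theta$ is consistent uniformly over $\cP_T$, and $\widehat\theta-\theta_0=O_p(T^{-\kappa'})$ uniformly for every $\kappa'<\kappa(\Lambda)$;
\item $\limsup_{T\to\infty}\cR_T(T^{-\kappa'})\ge1/2$ for every $\kappa'>\kappa(\Lambda)$;
\item if $\Lambda$ is real-analytic on $\R$ with values in $(0,1)$, then $\kappa(\Lambda)\le\kappa$.
\end{enumerate}
\end{theorem}

The restriction to $(0,1)$ in part (iii) matters. For the identity link, the statistic $\log D$ of Lemma \ref{lem:moments} is unbiased for $h(\alpha)=1/\alpha$ and has bounded variance, so the rate $T^{-1/2}$ is attained. For the exponential link, $h(\alpha)=-\log\alpha$ and $\kappa(\Lambda)=1/2$.

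Finally, we let the list grow with the number of years.

\begin{theorem}\label{thm:growing}
Let $\Lambda$ be logistic, and impose Conditions \ref{cond1}--\ref{cond3} with $k=k_T$.
\begin{enumerate}
\item Suppose that $a<2$ and $4\le k_T=o(\log T)$. Let $\kappa<1/2$ be given by \eqref{eq:kappa} with $b=a/2$. Then $\liminf_{T\to\infty}\cR_T(T^{-\kappa'})\ge1/2$ for every $\kappa'>\kappa$.
\item There is a constant $C_0=C_0(a,A)$ such that $\widehat\theta-\theta_0=O_p(T^{-1/2})$ uniformly whenever $k_T\ge C_0\log T$.
\end{enumerate}
\end{theorem}

\section{Implications for a model of taxation}\label{sec:model}

The slow rate in Theorem \ref{thm:logit} comes from the singularity of $h$ at $\alpha=1$, which corresponds to Zipf's law. The same singularity arises from economic theory. In the general equilibrium model of LSTW (Proposition 2), the steady-state exponent solves
\[
\alpha(\alpha-1)=\frac{2\lambda}{(1-\tau)^2\sigma^2},
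\]
where $\tau$ is the tax rate, $\sigma$ is idiosyncratic volatility, and $\lambda$ is the bankruptcy rate. If we treat each year as a steady state, then
\[
-\log(\alpha_t-1)-\log\alpha_t=2\log(1-\tau_t)+\log\frac{\sigma_t^2}{2\lambda_t}.
\]
When $\sigma_t$ and $\lambda_t$ are unobserved, this equation has the form \eqref{eq:model}. The regressors are $X_t=(1,\log(1-\tau_t))^\intercal$, the error is the centered last term, and the theory predicts a slope of 2. The next result describes how well an unrestricted slope can be estimated.

\begin{proposition}\label{prop:model}
Theorem \ref{thm:logit} holds, with the same $\kappa$, for the link defined by $\Lambda^{-1}(\xi)=\log(\xi^2/(1-\xi))$.
\end{proposition}

\begin{proof}
Here $h(\alpha)=-\log(\alpha-1)-\log\alpha$. The proof of Theorem \ref{thm:logit} in the Appendix covers this function.
\end{proof}

Table \ref{tab:kappa} evaluates \eqref{eq:limit}. For the interval $[1.5,2.6]$, which spans the current and counterfactual exponents reported by LSTW, formula \eqref{eq:kappa} gives $\kappa\approx0.40$ for all $k\ge4$. This is already close to $\kappa_\infty$.

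\begin{table}[!htb]
\centering
\begin{tabular}{lccccc}
\toprule
Smallest Pareto exponent $a$ & 1.1 & 1.25 & 1.5 & 1.8 & 2\\
\midrule
$k=3$ & 0.186 & 0.268 & 0.333 & 0.374 & 0.392\\
$k\ge4$ & 0.195 & 0.295 & 0.392 & 0.465 & 0.500\\
\bottomrule
\end{tabular}
\caption{The limiting exponent $\kappa_\infty$.}\label{tab:kappa}
\end{table}

\section{Summary and discussions}\label{sec:summary}

Under Conditions \ref{cond1}--\ref{cond3}, instruments allow consistent fixed-$k$ tail regression in the presence of omitted factors. For the logistic link and for the link implied by the model of LSTW, uniform root-$T$ consistency is lost. The loss is polynomial whenever Pareto exponents below two are allowed.

The analysis has three limitations. First, we determine the exponent of the rate, but not the subpolynomial factor or a limit distribution, and our estimator requires the interval $[a,A]$. Second, the lower bounds are worst-case statements about normalized lists. Faster rates may be possible under a parametric model for $U_t$, under full independence of $U_t$ and $Z_t$, or with restrictions that make wealth levels comparable across years. Third, the constants depend on $k$, and we have not evaluated $C_0$. With $k=400$ and $T=36$, Theorem \ref{thm:growing}(ii) may be the better guide. The slow rates are most relevant to many short lists, such as the few largest firms or claims in each of many markets.

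\appendix
\section*{Appendix}

\section{Mathematical proofs}

We write $C$ and $c$ for positive constants that may change from line to line. Closed contours are oriented counterclockwise. The squared Hellinger distance between densities $f$ and $\tilde f$ is $\int(f^{1/2}-\tilde f^{1/2})^2$. It is subadditive over products, at most the $\chi^2$ divergence, and at least the squared total variation distance.

\subsection{A conformal map}\label{app:map}

The Schwarz--Christoffel integral $\int q(z)^{-1/2}\diff z$ maps the quadrant $\{\Re z>b,\ \Im z>0\}$ conformally onto a rectangle. After a similarity, its inverse $\psi$ maps a rectangle $\{0<\Re\vartheta<\pi,\ 0<\Im\vartheta<L\}$ onto the quadrant. It sends the corners $0,\pi,\pi+iL,iL$ to $a,A,\infty,b$.

By Schwarz reflection in the bottom, left and right sides, $\psi$ extends to an even, $2\pi$-periodic holomorphic function on the strip $|\Im\vartheta|<L$. We have $\psi(\vartheta)=\chi(\cos\vartheta)$, where $\chi$ maps the ellipse $\{\cos\vartheta:|\Im\vartheta|<L\}$ conformally onto $\Pi_b$ and maps $[-1,1]$ onto $I$. It follows that
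\begin{equation}\label{eq:H}
H_b(\psi(\vartheta))=\frac{|\Im\vartheta|}{L},\qquad
H_b(x)=\frac{\int_x^aq^{-1/2}}{\int_b^aq^{-1/2}}\quad\text{for }b\le x\le a.
\end{equation}
In particular, $2\kappa=H_b(\max\{1,b\})$, and $G_{b,r}$ has compact closure in $\Pi_b$ when $r<1$. The same construction defines $\Pi_\beta$, $H_\beta$ and $G_{\beta,r}$ for every $\beta\in(0,a)$.

\subsection{Lemmas for the lower bounds}

For each $v$, formula \eqref{eq:density} defines a holomorphic function $z\mapsto f_z(v)$ on $\Re z>0$. For a function $F$ of $v$, put $\|F\|_*^2=\int|F|^2/f_a\diff v$. For a signed measure $\nu$ on $I$, put $f_\nu=\int f_\alpha\diff\nu(\alpha)$.

\begin{lemma}\label{lem:holo}
The norm $\|f_z\|_*$ is bounded on compact subsets of $\Pi_b$. If $\Re z>a/2$, then
\begin{equation}\label{eq:chi}
\|f_z\|_*^2\le\left(\frac{|z|^2}{a(2\Re z-a)}\right)^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
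Let $x=\Re z$. If $x>a/2$, the Cauchy--Schwarz inequality in \eqref{eq:density} gives
\[
|f_z(v)|^2\le\left(\frac{|z|^2}{a(2x-a)}\right)^{k-1}f_a(v)f_{2x-a}(v).
\]
Since $f_{2x-a}$ is a density, \eqref{eq:chi} follows.

It remains to treat $x>(k-2)/2$. Because $v_i\le1$, we have $\inf_vf_a(v)>0$. Minkowski's integral inequality and the identity $\int_0^1(1+us)^{-2}\diff u=(1+s)^{-1}$ then give
\[
\|f_z\|_*\le C|z|^{k-1}\int_0^\infty s^{k-2}(1+s)^{-1-x}(1+s)^{-(k-2)/2}\diff s .
\]
The right side is locally bounded on $x>(k-2)/2$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $c_0=1/(4M^4)$, and let $\nu$ be a signed measure on $I$ with $\nu(I)=0$ and $|\nu|(I)\le1$. If $\delta<c_0|\int h\diff\nu|$, then
\[
\cR_T(\delta)\ge\tfrac12-\tfrac12T^{1/2}\|f_\nu\|_* .
\]
\end{lemma}

\begin{proof}
Let $W_t$ be the $j$-th coordinate of $Q^{-1}Z_t$. Then $|W_t|\le M^2$. Also $\E[W_tX_{jt}]=1$, so $\E[W_t^2]\ge M^{-2}$. Let $\mathbf 1_a$ denote the unit mass at $a$. Consider two conditional laws for $\alpha_t$ given $(X_t,Z_t)$:
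\[
\mu_0=\tfrac12|\nu|+\left(1-\tfrac12|\nu|(I)\right)\mathbf 1_a,\qquad
\mu_1=\mu_0+\frac{W_t}{2M^2}\,\nu .
\]
Both are probability measures on $I$. Under $\mu_l$, define $\theta^{(l)}=Q^{-1}\E[Z_th(\alpha_t)]$ and $U_t=h(\alpha_t)-X_t^\intercal\theta^{(l)}$. Then \eqref{eq:model} holds. With i.i.d.\ years and Pareto cross sections, we obtain two members of $\cP_T^0$. Their parameters satisfy
\[
|\theta_j^{(1)}-\theta_j^{(0)}|=\frac{\E[W_t^2]}{2M^2}\left|\int h\diff\nu\right|>2\delta .
\]
The conditional densities of $\bY_t^*$ satisfy $f_{\mu_0}\ge f_a/2$ and $|f_{\mu_1}-f_{\mu_0}|\le|f_\nu|/2$. Hence the $\chi^2$ divergence for one year is at most $\|f_\nu\|_*^2$, and the total variation distance for $T$ years is at most $T^{1/2}\|f_\nu\|_*$. No estimate is within $\delta$ of both parameters. The two error probabilities therefore sum to at least $1-T^{1/2}\|f_\nu\|_*$.
\end{proof}

We apply Lemma \ref{lem:twopoint} mainly to the measures $\nu_N$ defined by
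\[
\int\varphi\diff\nu_N=\frac1\pi\int_0^\pi\varphi(\psi(\vartheta))\cos(N\vartheta)\diff\vartheta .
\]
For $N\ge1$, they satisfy $\nu_N(I)=0$ and $|\nu_N|(I)\le1$. Fix $0<s<1$. Since $\psi$ is even and periodic, shifting the contour gives
\[
f_{\nu_N}(v)=\frac{1}{2\pi}\int_{-\pi}^{\pi}f_{\psi(\vartheta)}(v)\e^{iN\vartheta}\diff\vartheta
=\frac{\e^{-sLN}}{2\pi}\int_{-\pi}^{\pi}f_{\psi(\vartheta+isL)}(v)\e^{iN\vartheta}\diff\vartheta .
\]
Minkowski's inequality yields
\begin{equation}\label{eq:nuN}
\|f_{\nu_N}\|_*\le\e^{-sLN}\sup_{z:\,H_b(z)=s}\|f_z\|_* ,
\end{equation}
and the supremum is finite by Lemma \ref{lem:holo}.

\subsection{Lemmas for the upper bounds}

The functional $\cN_\delta$ is a seminorm on the continuous functions on $I$. The choices $g=0$ and $g=1$ show that $\cN_\delta(\varphi)\le\sup_I|\varphi|$ and $\cN_\delta(1)\le\delta$. In particular, $\cN_\delta$ is continuous in the supremum norm. By passing to Riemann sums, we may therefore apply its triangle inequality to contour integrals.

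\begin{lemma}\label{lem:estimator}
Under Conditions \ref{cond1}--\ref{cond3}, for fixed or varying $k$,
\[
\widehat\theta-\theta_0=O_p\left(\cN_{T^{-1/2}}(h)+T^{-1/2}\right)\quad\text{uniformly.}
\]
\end{lemma}

\begin{proof}
Replacing the conditional law of each $\bY_t^*$ by $f_{\alpha_t}$ changes every probability by at most $T^{1/2}\varepsilon_T\to0$. We make this replacement. Let $\widehat Q=T^{-1}\sum_tZ_tX_t^\intercal$. When $\widehat Q$ is invertible,
\[
\widehat Q(\widehat\theta-\theta_0)=\frac1T\sum_tZ_tU_t+\frac1T\sum_tZ_t\left(\E_{\alpha_t}g_T-h(\alpha_t)\right)+\frac1T\sum_tZ_t\left(g_T(\bY_t^*)-\E_{\alpha_t}g_T\right).
\]
By \eqref{eq:theta}, $\theta_0$ is uniformly bounded, and hence so is $U_t$. The covariance of two variables bounded by one is at most four times their mixing coefficient. Thus $\widehat Q-Q$ and the first term are $O_p(T^{-1/2})$ uniformly. The second term has norm at most $M\sup_I|\E_\alpha g_T-h(\alpha)|$. Given the states, the summands of the third term are independent and centered, so its mean square is at most $M^2T^{-1}\sup_I\E_\alpha g_T^2$. The choice of $g_T$ and the bound $\|Q^{-1}\|\le M$ complete the proof.
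\end{proof}

To bound $\cN_\delta(h)$, we approximate $h$ by mixtures of the functions $\alpha\mapsto1/(\alpha-z)$. We estimate these functions through complex powers of the statistics
\[
D=\frac{(v_1-v_2)^2}{(v_1-v_3)(v_2-v_3)},\qquad S=\frac{v_1-v_2}{v_2-v_k}.
\]

\begin{lemma}\label{lem:moments}
Let $\alpha\in I$.
\begin{enumerate}
\item If $-1/2<\Re z<1$, then
\[
\E_\alpha D^z=\gamma(z)\frac{\alpha}{\alpha-z},\qquad\gamma(z)=\frac{\Gamma(1-z)\Gamma(1+2z)}{\Gamma(1+z)}.
\]
In particular, $\E_\alpha\log D=1/\alpha$.
\item If $0<\Re z<2b$, then $\E_\alpha S^z=J(\alpha,z)/(\alpha-z)$. Here $J$ is holomorphic in both variables on
\[
\mathcal D=\{(\alpha,z)\in\mathbb C^2:\ 0<\Re z<k-2,\ \Re\alpha>\max\{0,\Re z-1\}\},
\]
and $J(z,z)>0$ for real $z\in(0,k-2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_{(1)}>\dots>Y_{(k)}$ be the largest values of a Pareto sample with exponent $\alpha$.

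(i) The ratios $Y_{(1)}/Y_{(3)}$ and $Y_{(2)}/Y_{(3)}$ are the order statistics of two independent Pareto variables $P_1,P_2$. The variables $t_i=1-1/P_i$ have density $\alpha(1-t)^{\alpha-1}$ on $(0,1)$, and
\[
D=\frac{(P_1-P_2)^2}{(P_1-1)(P_2-1)}=\frac{(t_1-t_2)^2}{t_1t_2(1-t_1)(1-t_2)}.
\]
Selberg's integral in two variables \citep[see][]{ForresterWarnaar} states that
\[
\int_{[0,1]^2}|t_1-t_2|^{2z}\prod_{i=1}^2t_i^{x-1}(1-t_i)^{y-1}\diff t
=\frac{\Gamma(x)\Gamma(y)\Gamma(x+z)\Gamma(y+z)\Gamma(1+2z)}{\Gamma(x+y+z)\Gamma(x+y+2z)\Gamma(1+z)}
\]
when $\Re x>0$, $\Re y>0$ and $\Re z>-\min\{1/2,\Re x,\Re y\}$. Set $x=1-z$ and $y=\alpha-z$, and multiply by $\alpha^2$. This gives the formula. Since $\gamma(0)=1$ and $\gamma'(0)=0$, differentiation at zero gives the mean of $\log D$.

(ii) We have $S=(P-1)/(1-W)$, where $P=Y_{(1)}/Y_{(2)}$ and $W=Y_{(k)}/Y_{(2)}$. These two variables are independent, $P$ is Pareto with exponent $\alpha$, and $W^\alpha$ has the Beta$(2,k-2)$ distribution. Since $\E(P-1)^z=\Gamma(1+z)\Gamma(\alpha-z)/\Gamma(\alpha)$, the formula holds with
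\[
J(\alpha,z)=\frac{\Gamma(1+z)\Gamma(\alpha-z+1)}{\Gamma(\alpha)}\,(k-1)(k-2)\,\alpha\int_0^1\frac{w^{2\alpha-1}(1-w^\alpha)^{k-3}}{(1-w)^{z}}\diff w .
\]
The integrand is $O(w^{2\Re\alpha-1})$ near $0$ and $O((1-w)^{k-3-\Re z})$ near $1$, locally uniformly on $\mathcal D$. The Gamma factors have no poles on $\mathcal D$. Hence $J$ is holomorphic there. For real $\alpha=z$, every factor is positive.
\end{proof}

The next lemma places the poles of the approximation on a compact curve, so that we need no control of these moments as $|\Im z|\to\infty$. Write $\Sigma_\beta=\{0<\Re z<\beta\}$.

\begin{lemma}\label{lem:approx}
Let $0<\beta<a$ and $0<\rho<r<1$. There are a smooth closed curve $\cC\subset\Sigma_\beta$ and a constant $C$ with the following property. Let $0<\delta\le1$, and let $\varphi$ be holomorphic on $G_{\beta,r}$ with $|\varphi|\le1$. Then there are $m_0\in\mathbb C$ and a continuous function $m$ on $\cC$ such that
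\[
\sup_{\alpha\in I}\left|\varphi(\alpha)-m_0-\oint_{\cC}\frac{m(z)}{\alpha-z}\diff z\right|\le C\delta^\rho,
\qquad|m_0|+\sup_{\cC}|m|\le C\delta^{\rho-1}.
\]
\end{lemma}

\begin{proof}
Fix $\rho_1\in(\rho,r)$ and $\eta>0$ with $(1-\eta)r>\rho_1$. Consider a segment $K=\{\beta'+iy:|y|\le Y\}$ with $0<\beta'<\beta$. Let $H_K$ be the continuous function on the Riemann sphere that is harmonic off $I\cup K$, equals $0$ on $I$, and equals $1$ on $K$.

\emph{Step 1: choice of $K$.} We show that $K$ can be chosen so that
\begin{equation}\label{eq:inclusion}
\{H_K\le\rho_1\}\subset G_{\beta,r}.
\end{equation}
The equation $z-\beta'=\frac Y2(\zeta^{-1}-\zeta)$ defines a conformal map $z\mapsto\zeta$ from the complement of $K$ onto the unit disc. It sends $a$ to a point $\zeta_a\in(0,1)$, and $\zeta_a\to1$ as $Y\to\infty$. It sends the half-plane $\Re z>\beta'$ into $\Re\zeta>0$. Direct substitution shows that the Green function of the complement of $K$ with pole at $a$ is
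\[
\mathfrak g(z)=\log\left|\frac{1-\zeta_a\zeta}{\zeta-\zeta_a}\right|
=\log\left|\frac{z+a-2\beta'}{z-a}\right|+\log\left|\frac{1+\zeta_a\zeta}{\zeta+\zeta_a}\right|.
\]
The last term is nonnegative. For $\Re\zeta\ge0$ it is at most $\log(1/\zeta_a)$, because
\[
|\zeta+\zeta_a|^2-\zeta_a^2|1+\zeta_a\zeta|^2=(1-\zeta_a^4)|\zeta|^2+2\zeta_a(1-\zeta_a^2)\Re\zeta\ge0 .
\]
On $I$ we therefore have $\mathfrak g\ge c_1\coloneqq\log((A+a-2\beta)/(A-a))>0$. The maximum principle gives $1-H_K\le\mathfrak g/c_1$. On the line $\Re z=\beta$, and at infinity,
\[
\mathfrak g\le\log\frac{a+\beta-2\beta'}{a-\beta}+\log\frac1{\zeta_a}.
\]
Choose $\beta'$ close to $\beta$, and then $Y$ large, so that this bound is at most $c_1\eta$. Then $H_K\ge1-\eta$ on the line and at infinity. By the minimum principle, $H_K\ge1-\eta>\rho_1$ to the left of the line, and $H_K\ge(1-\eta)H_\beta$ on $\Pi_\beta$. These two inequalities imply \eqref{eq:inclusion}.

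\emph{Step 2: truncation of a Laurent series.} The complement of $I\cup K$ in the sphere is doubly connected. Let $\Phi$ map it conformally onto an annulus $\{1<|w|<R\}$, with $|\Phi|=R^{H_K}$. By \eqref{eq:inclusion} and Cauchy's estimates,
\[
\varphi(\Phi^{-1}(w))=\sum_{l\in\mathbb Z}e_lw^l\quad\text{for }1<|w|\le R^{\rho_1},\qquad|e_l|\le R^{-\rho_1l}.
\]
Choose $N\ge0$ with $\delta/R<R^{-N}\le\delta$, and put $\varphi_N=\sum_{l\le N}e_l\Phi^l$. This function is holomorphic off $I\cup K$, including at infinity. Write $\cC_s=\{H_K=s\}$ and $s_0=\rho_1-\rho$. Summing geometric series, we obtain
\begin{equation}\label{eq:geometric}
\sup_{\cC_{s_0}}|\varphi-\varphi_N|\le CR^{-\rho N},\qquad
\sup_{\cC_s}|\varphi_N|\le C_sR^{(1-\rho)N}\quad\text{for }\rho_1<s<1.
\end{equation}
Note that $\rho_1<H_K(\infty)<1$. Choose $s_1\in(H_K(\infty),1)$ so close to one that $\cC\coloneqq\cC_{s_1}$ lies in $\Sigma_\beta$. The Jordan curves $\cC_{s_0}$ and $\cC$ enclose $I$ and $K$, respectively, and each lies outside the other. For $\alpha\in I$, Cauchy's formula inside $\cC_{s_0}$ and Cauchy's theorem outside both curves give
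\[
\varphi(\alpha)=\frac1{2\pi i}\oint_{\cC_{s_0}}\frac{\varphi(z)}{z-\alpha}\diff z,\qquad
\frac1{2\pi i}\oint_{\cC_{s_0}}\frac{\varphi_N(z)}{z-\alpha}\diff z
=\varphi_N(\infty)+\frac1{2\pi i}\oint_{\cC}\frac{\varphi_N(z)}{\alpha-z}\diff z .
\]
Take $m_0=\varphi_N(\infty)$ and $m=\varphi_N/(2\pi i)$. The claimed bounds follow from \eqref{eq:geometric}, where we use $s=H_K(\infty)$ and $s=s_1$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $k\ge3$ be fixed and let $0<\rho<r<1$. If $\varphi$ is bounded and holomorphic on $G_{b,r}$, then $\cN_\delta(\varphi)=O(\delta^\rho)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Write $u_z(\alpha)=1/(\alpha-z)$. Call $\beta\in(0,b]$ \emph{attainable} if
\[
\sup_{z\in\mathcal K}\cN_\delta(u_z)=O(\delta^{1-\eta})\quad\text{for every compact $\mathcal K\subset\Sigma_\beta$ and every $\eta>0$.}
\]

\emph{Step 1.} If $\beta$ is attainable, then for all $0<\rho<r<1$ there is a constant $C$ such that
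\begin{equation}\label{eq:transfer}
\cN_\delta(\varphi)\le C\delta^\rho\sup_{G_{\beta,r}}|\varphi|
\end{equation}
for every $\varphi$ holomorphic on $G_{\beta,r}$. To see this, suppose that $|\varphi|\le1$, and apply Lemma \ref{lem:approx} with an exponent $\rho'\in(\rho,r)$. With $\eta=\rho'-\rho$, the triangle inequality gives
\[
\cN_\delta(\varphi)\le C\delta^{\rho'}+C\delta^{\rho'-1}(\delta+\delta^{1-\eta})\le C\delta^\rho .
\]
It therefore suffices to show that $b$ is attainable. Note that $b\ge1/2$.

\emph{Step 2.} The value $1/2$ is attainable. Indeed, $\gamma$ has no zeros in $\Sigma_{1/2}$. By Lemma \ref{lem:moments}(i), the statistic $(D^z/\gamma(z)-1)/z$ has mean $u_z(\alpha)$ for $z\in\Sigma_{1/2}$. The same lemma, applied at $2\Re z<1$, bounds its second moment uniformly over $\alpha\in I$ and over $z$ in a compact set. Hence $\cN_\delta(u_z)\le C\delta$ on that set.

\emph{Step 3.} If $\beta$ is attainable, then so is $\beta_+=\min\{\beta+1,b\}$. Let $\mathcal K\subset\Sigma_{\beta_+}$ be compact. By Lemma \ref{lem:moments}(ii), the zeros of $z\mapsto J(z,z)$ are isolated. We can therefore choose a closed rectangle in $\Sigma_{\beta_+}$ whose interior contains $\mathcal K$ and whose boundary $\mathcal B$ contains no zero. For $z\in\mathcal B$ and $\alpha\in I$,
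\[
J(z,z)\,u_z(\alpha)=\E_\alpha S^z-F(\alpha,z),\qquad F(\alpha,z)=\frac{J(\alpha,z)-J(z,z)}{\alpha-z}.
\]
Since $2\Re z<2b$, the moment $\E_\alpha|S^z|^2$ is bounded on $I\times\mathcal B$. Thus the function $\alpha\mapsto\E_\alpha S^z$ has seminorm $O(\delta)$, uniformly on $\mathcal B$.

The singularity of $F$ at $\alpha=z$ is removable, so $F$ is holomorphic on $\mathcal D$. This set contains $\Pi_\beta\times\Sigma_{\beta_+}$. Hence $F$ is bounded on $G_{\beta,r}\times\mathcal B$ for every $r<1$. By \eqref{eq:transfer}, $\sup_{z\in\mathcal B}\cN_\delta(F(\cdot,z))=O(\delta^{1-\eta})$ for every $\eta>0$. The same bound then holds for $\sup_{z\in\mathcal B}\cN_\delta(u_z)$. It extends to $z_0\in\mathcal K$ by Cauchy's formula
\[
u_{z_0}=\frac1{2\pi i}\oint_{\mathcal B}\frac{u_z}{z-z_0}\diff z,
\]
which applies because $I$ lies outside the rectangle.

Starting from $1/2$, finitely many applications of Step 3 reach $b$.
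\end{proof}

\subsection{Proof of Section \ref{subsec:theory} results}

We begin with the general link. Write $h_N=\int h\diff\nu_N$.

\begin{proof}[Proof of Theorem \ref{thm:link}]
(i) Lemma \ref{lem:key} applies to polynomials, which are dense in the continuous functions on $I$. Since $\cN_\delta$ is dominated by the supremum norm, $\cN_\delta(h)\to0$ as $\delta\to0$. Uniform consistency follows from Lemma \ref{lem:estimator}. If $0<\kappa'<\kappa(\Lambda)$, choose $r$ with $2\kappa'<r<2\kappa(\Lambda)$. Then $h$ has a bounded holomorphic extension to $G_{b,r}$. Lemma \ref{lem:key} gives $\cN_{T^{-1/2}}(h)=O(T^{-\kappa'})$, and Lemma \ref{lem:estimator} gives the rate.

(ii) Suppose first that $\kappa(\Lambda)=1/2$. Choose $\kappa''\in(1/2,\kappa')$ and let $\nu=T^{-\kappa''}(\mathbf 1_a-\mathbf 1_A)/2$. Then $T^{1/2}\|f_\nu\|_*\to0$ by Lemma \ref{lem:holo}. Since $h(a)\ne h(A)$, Lemma \ref{lem:twopoint} gives the claim.

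Now suppose that $\kappa(\Lambda)<1/2$, and choose $r$ with $2\kappa(\Lambda)<r<\min\{2\kappa',1\}$. We claim that $|h_N|\ge\e^{-rLN}$ for infinitely many $N$. Otherwise, the Fourier series $h_0+2\sum_{N\ge1}h_N\cos(N\vartheta)$ of the continuous function $h\circ\psi$ would converge locally uniformly on $|\Im\vartheta|<rL$. Its terms are polynomials in $\cos\vartheta=\chi^{-1}(\psi(\vartheta))$. By \eqref{eq:H}, it would extend $h|_I$ holomorphically to $G_{b,r}$, contrary to the choice of $r$.

Choose $0<s'<s<1$ with $r<2\kappa's'$. Along the values of $N$ just found, set $T=\lfloor\e^{2s'LN}\rfloor$. Then $T^{-\kappa'}=o(|h_N|)$, and $T^{1/2}\|f_{\nu_N}\|_*\to0$ by \eqref{eq:nuN}. Lemma \ref{lem:twopoint} gives the claim.

(iii) If $b\ge1$, then $\kappa=1/2$ and there is nothing to prove. Let $b<1$, and suppose that $2\kappa(\Lambda)>2\kappa=H_b(1)$. By \eqref{eq:H}, $h|_I$ has a holomorphic extension $\tilde h$ to a neighborhood of $[1,A]$. It is real on $I$, and hence on $[1,A]$. The real-analytic function $\alpha\Lambda(\tilde h(\alpha))$ equals one on $I$, so it equals one on $[1,A]$. This gives $\Lambda(\tilde h(1))=1$, which is impossible.
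\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logit}]
To cover Proposition \ref{prop:model} as well, let $h(\alpha)=-\log(\alpha-1)-\iota\log\alpha$ with $\iota\in\{0,1\}$.

(i) The function $h$ is holomorphic off $(-\infty,1]$. By \eqref{eq:H}, the set $G_{b,2\kappa}$ does not meet this half-line. Thus $\kappa(\Lambda)\ge\kappa$, and Theorem \ref{thm:link}(i) applies.

(iii) Suppose that there is a constant $B$ such that $|\int h\diff\nu|\le B\|f_\nu\|_*$ for all finitely supported $\nu$ with $\nu(I)=0$. Then $f_\nu\mapsto\int h\diff\nu$ is a well-defined bounded linear functional on a subspace of $L^2(\diff v/f_a)$. By the Riesz representation theorem, there is a function $g$ with $\E_ag^2<\infty$ and
\begin{equation}\label{eq:unbiased}
\E_\alpha g-\E_ag=h(\alpha)-h(a)\qquad\text{for }\alpha\in I.
\end{equation}
By Lemma \ref{lem:holo} and the Cauchy--Schwarz inequality, $\int|gf_z|\diff v$ is locally bounded on $\Pi_b$. Cauchy's formula and Fubini's theorem then show that $\int gf_z\diff v$ is holomorphic there. Hence \eqref{eq:unbiased} holds for all $\alpha\ge a$.

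For $\alpha\ge k$, replace $s$ by $s/\alpha$ in \eqref{eq:density} and keep only the factor with $v_1=1$. This gives
\[
f_\alpha(v)\le\Gamma(k)\int_0^\infty s^{k-2}(1+s/k)^{-k}\diff s\le Cf_a(v),
\]
where we used $\inf_vf_a(v)>0$. So the left side of \eqref{eq:unbiased} stays bounded as $\alpha\to\infty$, while the right side tends to $-\infty$. This is a contradiction.

Now fix $C>0$. We have shown that for every $B>0$ there is a finitely supported $\nu$ with $\nu(I)=0$ and $|\int h\diff\nu|>B\|f_\nu\|_*$. Rescale it so that $c_0|\int h\diff\nu|=2C$. For large $T$, Lemma \ref{lem:twopoint} applies to $T^{-1/2}\nu$ and gives $\cR_T(CT^{-1/2})\ge1/2-C/(c_0B)$. Since $B$ is arbitrary, (iii) follows.

(ii) If $b\ge1$, then $\kappa=1/2$ and the claim follows from (iii). Let $b<1$ and put $y_0=2\kappa L\in(0,L)$. Then $\chi(\cosh y_0)=\psi(iy_0)=1$. Since $\chi$ is conformal, the function $(\chi(w)-1)/(\cosh y_0-w)$ is holomorphic and has no zeros on the ellipse. It is positive on $[-1,1]$. The function $\chi$ has the same three properties, so both have holomorphic logarithms that are real on $[-1,1]$. Therefore, for real $\vartheta$,
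\[
h(\psi(\vartheta))=-\log(\cosh y_0-\cos\vartheta)+\omega(\vartheta),
\]
where $\omega$ is $2\pi$-periodic and holomorphic on $|\Im\vartheta|<L$. The $N$-th Fourier coefficient of $\omega$ is $O(\e^{-sLN})$ for every $s<1$. Moreover,
\[
-\log(\cosh y_0-\cos\vartheta)=\log2-y_0+2\sum_{N\ge1}\frac{\e^{-Ny_0}}{N}\cos(N\vartheta).
\]
It follows that $h_N=(1+o(1))\,\e^{-2\kappa LN}/N$.

Choose $0<s'<s<1$ with $\kappa/s'<\kappa'$, and set $N=\lceil(\log T)/(2s'L)\rceil$. For large $T$, the expansion of $h_N$ and \eqref{eq:nuN} give
\begin{equation}\label{eq:final}
h_N\ge\frac{cT^{-\kappa/s'}}{\log T},\qquad
T^{1/2}\|f_{\nu_N}\|_*\le T^{-(s-s')/(2s')}\sup_{z:\,H_b(z)=s}\|f_z\|_* .
\end{equation}
Thus $T^{-\kappa'}=o(h_N)$ and $T^{1/2}\|f_{\nu_N}\|_*\to0$. Lemma \ref{lem:twopoint} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
Here $b=a/2<1$. The ratios have density $\Gamma(k)\alpha^{k-1}\prod_{i<k}y_i^{-1-\alpha}$ on $\{y_1>\dots>y_{k-1}>1\}$. This density is holomorphic in $\alpha$ and satisfies \eqref{eq:chi} with equality. Hence Lemma \ref{lem:twopoint}, \eqref{eq:nuN} and \eqref{eq:final} hold with it in place of $f_\alpha$.

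Suppose also that $Z_t=X_t$ contains a constant. Under both hypotheses in the proof of Lemma \ref{lem:twopoint}, $\E[U_t\mid X_t]$ is linear in $X_t$ and orthogonal to $X_t$. It is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growing}]
(i) For $a<2$ and $k\ge4$, we have $b=a/2$. Thus $\psi$, $\nu_N$ and $h_N$ do not depend on $k$, and neither does $c_0$. By \eqref{eq:chi}, the supremum in \eqref{eq:final} is at most $C^{k_T}=T^{o(1)}$. The proof of Theorem \ref{thm:logit}(ii) therefore applies.

(ii) In this part, all constants depend only on $(a,A)$. For all large $k$, we construct a statistic $g$ with
\begin{equation}\label{eq:goal}
\sup_{\alpha\in I}|\E_\alpha g-h(\alpha)|\le C\e^{-ck},\qquad\sup_{\alpha\in I}\E_\alpha g^2\le C.
\end{equation}
Lemma \ref{lem:estimator} then gives the result with $C_0=1/(2c)$. We may use auxiliary randomization, because averaging it out preserves the mean and does not increase the second moment.

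Put $v_1,\dots,v_{k-1}$ in a uniformly random order. The result is proportional to $(P_1-1,\dots,P_{k-1}-1)$, where the $P_i$ are independent Pareto variables. Form disjoint pairs $(x,x')$ of entries, and compute $\log((x-x')^2/(xx'))$ for each pair. This produces $\lfloor(k-1)/2\rfloor$ independent copies of $\log D$. By Lemma \ref{lem:moments}(i), they have mean $\xi=1/\alpha$, and their moment generating function is bounded on $[-1/4,1/4]$, uniformly over $\alpha\in I$.

Let $d=\min\{1/A,1-1/a\}$. Choose an integer $B$ such that the average of $B$ copies has variance at most $d^2/8$ for all $\alpha\in I$. Let $m=\lfloor(k-1)/(4B)\rfloor$, and form $2m$ independent averages $\ell_1,\dots,\ell_{2m}$ of this kind. Let $\tilde\xi$ be the mean of $\ell_{m+1},\dots,\ell_{2m}$, projected onto $[1/A,1/a]$. By Chernoff's bound, the event $\mathcal G=\{|\tilde\xi-\xi|\le d/4\}$ fails with probability at most $2\e^{-c_2m}$ for some $c_2>0$.

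Let $\phi_l(y)$ be the $l$-th Taylor coefficient of $\xi\mapsto\log(\xi/(1-\xi))$ at $y$. For $y\in[1/A,1/a]$, we have $|\phi_l(y)|\le Cd^{-l}$. Choose $\eta\in(0,1]$ with $(2/d)^{2\eta}\le\e^{c_2/2}$. Set $N=\lfloor\eta m\rfloor$ and
\[
g=\sum_{l=0}^N\phi_l(\tilde\xi)\prod_{i=1}^l(\ell_i-\tilde\xi).
\]
Given $\tilde\xi$, the factors $\ell_i-\tilde\xi$ are independent. They have mean $\xi-\tilde\xi$ and second moment at most $d^2/8+(\xi-\tilde\xi)^2$.

On $\mathcal G$, each factor has conditional $L^2$ norm at most $d/2$, so the conditional $L^2$ norm of $g$ is at most $C$. The conditional mean of $g$ is the Taylor polynomial of degree $N$ at $\tilde\xi$, evaluated at $\xi$. On $\mathcal G$, it differs from $h(\alpha)$ by at most $C4^{-N}$.

Off $\mathcal G$, each factor has conditional $L^2$ norm at most $2$, so the conditional second moment of $g$ is at most $C(2/d)^{2N}\le C\e^{c_2m/2}$. The complement of $\mathcal G$ therefore contributes at most $C\e^{-c_2m/2}$ to both the bias and the second moment. Since $m$ and $N$ grow linearly in $k$, this proves \eqref{eq:goal}.
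\end{proof}

\end{document}
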